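# A Converse to the Semicircle Law for Tensor Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracting a Gaussian symmetric tensor of order $d\ge3$ with $d-2$ copies of a unit vector gives a matrix with an asymptotically semicircular spectrum, even when the vector depends on the tensor. This fact underlies the random matrix approach to spiked tensor models of Goulart, Couillet and Comon. We ask which other laws could play the same role for other kinds of noise, and show that there are none. If all contractions of a sequence of symmetric tensors have uniformly bounded second moments and share a limiting spectral law, that law is a semicircle. No randomness is assumed.

The result follows from a lower bound: any departure from the semicircle forces one of the first three traces of the contraction (five if $d=3$) to fluctuate over the sphere at the largest possible order. For centered tensors of bounded spectral norm, smaller fluctuations are equivalent to having the limiting network invariants of a Gaussian tensor. Such noise yields the Gaussian fixed-point equation at high signal-to-noise ratio, and its spectral norm obeys a bound of Alon–Boppana type.

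## 1 Introduction

A basic problem in tensor estimation is to recover a unit vector $x\in\mathbb R^N$ from
$$\mathcal Y=\lambda x^{\otimes d}+\mathcal T,$$
where $\mathcal T$ is a symmetric noise tensor. Goulart, Couillet and Comon (2021), henceforth GCC, study the maximizer $u$ of $\mathcal Y\cdot u^d$ on the sphere through the matrix $\mathcal Y\cdot u^{d-2}$. For Gaussian noise, this matrix has the same limiting spectrum as a contraction with a fixed vector, namely a semicircle. Its Stieltjes transform then enters a fixed-point equation for the alignment $\langle x,u\rangle$.

GCC suggest extending the method to other noise models, and the matrix case is encouraging. When $d=2$, every compactly supported law is the limiting spectrum of some orthogonally invariant noise, and each has its own equation for the alignment (Benaych-Georges and Nadakuditi, 2011). One might expect a similar family of theories for tensors, indexed by the common law of the contractions. We show that for $d\ge3$ this family has one member, up to shift and scale.

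**Related work.** Au and Garza-Vargas (2021) extended the semicircle law for contractions to Wigner tensors. Mukherjee and Talukdar (2025) studied growing orders, extreme eigenvalues and linear statistics. Gurau (2020) introduced a spectral law built from network invariants of a Gaussian tensor, and Bonnin (2024) proved its universality. Bonnin and Imbert (2026) treated heavy-tailed entries. All these works start from independent entries. We know of no earlier result that derives the semicircle from the agreement of the spectra of the contractions.

The intrinsic freeness theory of Bandeira, Boedihardjo and van Handel (2023) does allow deterministic coefficients. It suppresses crossing terms in a Gaussian matrix series when a covariance parameter is small compared with the variance parameter. For the contraction of a symmetric third-order tensor with a Gaussian vector, however, these two parameters are equal.

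Our proof borrows several ideas. That finitely many statistics can force all others to take their random values is the theme of Chung, Graham and Wilson (1989). Norms of contractions govern the fourth moment theorem of Nualart and Peccati (2005). Networks are bounded by ordering their vertices, as in Mingo and Speicher (2012), and our estimate of crossing networks is in the spirit of intrinsic freeness. Section 3.3 uses the Hessian ascent of Subag (2021).

**Summary of contributions.** We prove the converse to the semicircle law (Theorem 2) and the lower bound behind it (Theorem 3). We then characterize the tensors that have Gaussian invariants (Theorem 6) and draw consequences for estimation and for the spectral norm. The main difficulty is that traces of contractions only see *symmetrized* networks, in which terms can cancel. Lemma 12 rules out these cancellations, by an identity on four vertices when $d\ge4$ and by identities on eight vertices when $d=3$.

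## 2 Preliminaries and main results

### 2.1 Tensors, contractions and networks

Fix $d\ge3$, and let $\mathcal S^d(N)$ be the space of real symmetric tensors of order $d$ and dimension $N$. We write $\|\cdot\|_{\sf F}$ for the Frobenius norm. The spectral norm $\|\cdot\|$ is the largest value of a full contraction with unit vectors. For $\mathcal T\in\mathcal S^d(N)$, put
$$M(v)=\mathcal T\cdot v^{d-2},\qquad m_k=\mathbb E\,\tfrac1N\operatorname{tr}M(v)^k .$$
Unless stated otherwise, $\mathcal T$ is deterministic, and expectations and variances refer to $v$ uniform on $\mathbb S^{N-1}$. Our standing assumption is
$$\sup_{v\in\mathbb S^{N-1}}\tfrac1N\operatorname{tr}M(v)^2\le L^2. \tag{1}$$
It follows from $\|\mathcal T\|\le L$, but it allows spectral norms of order $\sqrt N$.

A *network* is a connected multigraph, possibly with loops, with $d$ half-edges at each vertex. Some half-edges, called *legs*, may be left free. Given a network $G$ with $V$ vertices and $E$ edges, place $\mathcal T$ at each vertex, sum over the index of each edge, and divide by $N^{E-V+1}$. The result, denoted $[G]$, is a tensor with one index per leg. If $G$ is *closed*, meaning that it has no legs, then $[G]$ is a scalar orthogonal invariant of $\mathcal T$.

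### 2.2 Isospectral tensors and the Gaussian ensemble

**Definition 1.** A sequence $\mathcal T\in\mathcal S^d(N)$ is *isospectral with law $\nu$* if, for every sequence of unit vectors $v$, the empirical spectral measure of $M(v)$ converges weakly to the probability measure $\nu$.

Let $\mathcal W$ have density proportional to $e^{-\|\mathcal W\|_{\sf F}^2/2}$ on $\mathcal S^d(N)$. We call $N^{-1/2}\mathcal W$ the *Gaussian tensor*. Theorem 2 of GCC states that, for deterministic $v$, the spectral measure of its contraction converges almost surely to the semicircle law $\rho$ on $[-\beta_d,\beta_d]$, where $\beta_d=2/\sqrt{d(d-1)}$.

Almost surely, the Gaussian tensor has bounded spectral norm and is isospectral with law $\rho$. The argument is standard; compare Subag (2021). For fixed $v$ and bounded Lipschitz $f$, the statistic $N^{-1}\operatorname{tr}f(M(v))$ is $O(1/N)$-Lipschitz in $\mathcal W$, and its mean does not depend on $v$. Fixed deviations thus have probability $e^{-cN^2}$, which survives a union bound over a net of $e^{O(N)}$ vectors.

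### 2.3 Main results

#### 2.3.1 Spectral measure of isospectral tensors

We allow a semicircle law to have any mean and variance, including variance zero.

**Theorem 2.** *If a sequence $\mathcal T\in\mathcal S^d(N)$ satisfies (1) and is isospectral with law $\nu$, then $\nu$ is a semicircle law, centered if $d$ is odd. Every such law occurs.*

Set $k_3=5$, and $k_d=3$ for $d\ge4$. Let $m_k^{\rm sc}$ be the $k$th moment of the semicircle law whose first two moments are $m_1$ and $m_2$.

**Theorem 3.** *For every $k$ there is $c=c(d,k,L)>0$ such that every $\mathcal T\in\mathcal S^d(N)$ satisfying (1) obeys*
$$\max_{1\le j\le k_d}\operatorname{Var}\big(\operatorname{tr}M(v)^j\big)\ \ge\ c\,N\,|m_k-m_k^{\rm sc}|^8-\sqrt N .$$

The order $N$ is the largest possible, since (1) makes all these variances $O(N)$ (Lemma 10). The next statement needs no separate bound on the tensor.

**Corollary 4.** *Let $\mathcal T\in\mathcal S^d(N)$ be any sequence such that, for each $j\le k_d$, the function $N^{-1}\operatorname{tr}M(v)^j$ converges to a constant uniformly on the sphere. Then, for uniformly random $v$, the spectral measure of $M(v)$ converges in probability to a semicircle law.*

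**Remark 5.** Three examples show the limits of these statements.

(i) *All vectors are needed in Theorem 2.* Compress the Gaussian tensor to an independent uniformly random subspace of dimension $\lfloor N/2\rfloor$. This noise is orthogonally invariant and has bounded spectral norm. For each deterministic sequence $v$, its contraction has a limiting law that is half $\delta_0$ and half a nondegenerate semicircle.

(ii) *Full symmetry is needed.* Let $M(v)$ be the Gaussian contraction and $P$ a fixed projector of rank $\lfloor N/2\rfloor$. The matrices $PM(v)P$ are the contractions of a tensor that is symmetric separately in its first two and its last $d-2$ indices. By the net argument they share a limiting law, again half $\delta_0$ and half a semicircle.

(iii) *Three traces do not suffice when $d=3$.* Identify $\mathbb R^N$ with $\mathbb C^{N/2}$ and let $\mathcal T\cdot z^3=\sqrt{N/2}\sum_i\operatorname{Re}z_i^3$. The eigenvalues of $M(z)$ are $\pm\sqrt{N/2}\,|z_i|$. All odd traces vanish and $\operatorname{tr}M(z)^2=N$ on the sphere. Yet the typical limiting density is $|s|e^{-s^2}$.

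#### 2.3.2 Characterization of tensors with Gaussian invariants

**Theorem 6.** *Let $\|\mathcal T\|\le L$, $m_1\to0$ and $m_2\to1/(d(d-1))$. The following are equivalent.*

*(a) $\operatorname{Var}(\operatorname{tr}M(v)^j)=o(N)$ for every $j\le k_d$.*

*(b) For every closed network $G$, the value $[G]$ converges to the same limit as for the Gaussian tensor.*

*Both hold if $\mathcal T$ is isospectral.*

We call a sequence satisfying these hypotheses and conditions *quasirandom*.

## 3 Rank-one estimation under quasirandom noise

### 3.1 A transfer principle

Let $g_1,\dots,g_K$ be independent $\mathcal N(0,I/N)$ vectors. An *expression* is obtained from them by a fixed finite sequence of sums, products with scalars, inner products and contractions $\mathcal T\cdot(w_1,\dots,w_{d-1})$.

**Lemma 7.** *For quasirandom $\mathcal T$, every scalar expression converges in probability to the same constant as for the Gaussian tensor.*

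*Proof.* A scalar expression is a polynomial in the products $\langle g_i,g_j\rangle$ and in tree networks whose legs are contracted with the $g_i$. By Wick's formula, the mean of such a tree is a fixed sum of values $[G]$ of closed networks. Its variance is $1/N$ times another such sum. Apply Theorem 6(b). ∎

### 3.2 Performance of the best rank-one approximation

**Corollary 8.** *Let $\mathcal T$ be quasirandom, let $x$ be uniform on the sphere, and let $u$ maximize $\mathcal Y\cdot u^d$ on the sphere. There is $\lambda_0(d,L)$ such that, for $\lambda\ge\lambda_0$, in probability,*
$$|\langle x,u\rangle|\to\sqrt q,\qquad \mathcal Y\cdot u^d\to\mu:=\lambda q^{d/2}+\sqrt{d(1-q)},$$
*where $q$ is the largest root in $(0,1)$ of $d\lambda^2q^{d-2}(1-q)=1$.*

*Proof.* Comparison with $x$ gives $\langle x,u\rangle^d\ge1-2L/\lambda$. For large $\lambda$ we can therefore write $u/\langle x,u\rangle=w=x+z$, with $z\perp x$ and $\|z\|\le1$. The eigenvalue equation for $u$ becomes
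$$z=\Psi(z):=\lambda^{-1}\big(\mathcal T\cdot w^{d-1}-\langle x,\mathcal T\cdot w^{d-1}\rangle w\big).$$
For $\lambda\ge\lambda_0$, the map $\Psi$ is a $\frac12$-contraction of the unit ball. Hence $\|z-\Psi^n(0)\|\le2^{-n}$ for all $N$.

Take $x=g_1/\|g_1\|$. Then $\Psi^n(0)$ is an expression up to an error tending to zero in probability. The two quantities of interest are $\|w\|^{-1}$ and $\|w\|^{-d}(\lambda+\mathcal T\cdot w^d)$. By Lemma 7 they have the same limits as under Gaussian noise. Jagannath, Lopatto and Miolane (2020) proved that these are the stated values when $\lambda$ exceeds a threshold depending only on $d$. ∎

These limits solve the fixed-point equation of GCC. Indeed, $\gamma=\sqrt{d(1-q)}$ satisfies $\mu=\gamma^{-1}+\frac{d-1}d\gamma$ and $\gamma^2<\frac d{d-1}$, so $\gamma=\int(\mu-(d-1)s)^{-1}\rho(ds)$. Their equations then read $\mu=\lambda q^{d/2}+\gamma$ and $\lambda q^{(d-2)/2}=\mu-\frac{d-1}d\gamma$, and both hold.

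### 3.3 A lower bound on the spectral norm

For Gaussian noise, GCC obtain the asymptotic lower bound $(d-1)\beta_d$ on local maxima from the second-order optimality condition. The global maximum obeys this bound for every quasirandom tensor, even one with exceptional contractions.

**Corollary 9.** *If $\mathcal T$ is quasirandom, then $\liminf\|\mathcal T\|\ge(d-1)\beta_d$.*

*Proof.* We write Subag's ascent as an expression. Fix $\eta>0$ and an integer $K$. Choose a polynomial $p$ with $\int p^2d\rho=1$ and $b:=\int s\,p(s)^2\rho(ds)\ge\beta_d-\eta$. Set $v_1=g_1/\sqrt K$ and
$$y_n=p\big((n/K)^{1-d/2}M(v_n)\big)g_{n+1},\qquad v_{n+1}=v_n+y_n/\sqrt K .$$
Consider first the Gaussian tensor. Conditioning on $g_1,\dots,g_n$ and using isospectrality, we get inductively, in probability,
$$\|v_n\|^2\to n/K,\qquad \|y_n\|\to1,\qquad \langle y_n,M(v_n)y_n\rangle\to b\,(n/K)^{d/2-1}.$$
Moreover, $y_n$ is asymptotically orthogonal to $v_n$ and to $\mathcal T\cdot v_n^{d-1}$. By Taylor's formula, $\mathcal T\cdot v_K^d$ converges to
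$$\binom d2\frac bK\sum_{n<K}(n/K)^{d/2-1}+O(K^{-1/2})=(d-1)b+O(K^{-1/2}),$$
while $\|v_K\|\to1$. Lemma 7 transfers both limits to any quasirandom tensor. Let $K\to\infty$ and $\eta\to0$. ∎

### 3.4 Discussion

For $d=3$, the bound of Corollary 9 is about $1.633$, and the limiting Gaussian norm is about $1.657$. No quasirandom tensor can therefore improve on the Gaussian norm by more than $1.5\%$. We do not know whether the bound is attained.

The dependence of $\lambda_0$ on $L$ cannot be removed. For a fixed unit vector $y$, the noise $N^{-1/2}\mathcal W+\kappa y^{\otimes d}$ is isospectral with law $\rho$. Comparing $u$ with $y$ gives $\langle x,u\rangle^2\le C_d/(\kappa-\lambda)+o(1)$ when $\kappa>\lambda$. So the common law determines the performance at high signal-to-noise ratio, but does not locate the phase transition.

We leave open whether Theorem 2 holds without (1), and whether $k_d$ can be lowered by one. We have not optimized the exponent $8$.

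## 4 Proof of the main results

**Notational conventions.** We assume (1) and $N\ge2$. Constants depend only on $d$, $L$ and the network or moment considered. For tensors of order $k\ge1$, put
$$(A,B)=N^{1-k}\langle A,B\rangle,\qquad |A|=(A,A)^{1/2}\le\|A\|.$$
For scalars, $|A|$ is the absolute value. Let $A\circ_rB$ be $N^{1-r}$ times the contraction of $A$ and $B$ along $r$ indices. Let $\tau A$ be $1/N$ times the trace over two indices, and let $\operatorname{Sym}$ denote symmetrization.

These normalizations match that of networks. Joining two networks by $r\ge1$ edges gives $[G_1]\circ_r[G_2]$, which is $([G_1],[G_2])$ if no leg remains. Joining two legs of one network applies $\tau$.

Let $C_j$ be the cycle on $j$ vertices with $d-2$ legs at each vertex. Contracting all legs of $[C_j]$ with $v$ gives $F_j(v):=N^{-1}\operatorname{tr}M(v)^j$. Let $D_a$ consist of two vertices joined by $a$ edges, and put $\theta=[D_d]=|\mathcal T|^2$. A *block* is a closed network without a cut vertex. A *piece* of a closed network is induced by a connected proper subset of its vertices, with the cut edges becoming legs. Finally, let $g\sim\mathcal N(0,I/N)$ and
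$$\varepsilon=N^{-1/4}+\max_{j\le k_d}(N\operatorname{Var}F_j)^{1/2},\qquad \delta=\varepsilon+|m_1|.$$

### 4.1 A priori bounds

**Lemma 10.**

*(a) Let $B=\tau^i\mathcal T$ have order $l$. Then $|B|\le C$. If $1\le r<l$, then $|A\circ_rB|\le C|A|$ for every $A$ of order at least $r$.*

*(b) Every block, and every piece of a block, satisfies $|[G]|\le C$. If $\|\mathcal T\|\le L$, this holds for all networks.*

*(c) We have $|m_k|\le C$. For every $C^1$ function $h$, $\operatorname{Var}\operatorname{tr}h(M)\le C\,\mathbb E\operatorname{tr}h'(M)^2$.*

*Proof.* (a) By polarization, (1) gives
$$\|\mathcal T\cdot(v_1,\dots,v_{d-2})\|_{\sf F}\le C\sqrt N \tag{2}$$
for all unit vectors. Hence $|\mathcal T|\le C$. Taking traces gives $\|\tau^i\mathcal T\|\le C$ for $i\ge1$. In particular, $B$ satisfies the analogue of (2) when $l\ge2$.

We claim that the $N^r\times N^{l-r}$ unfolding of $B$ has operator norm at most $CN^{(l-2)/2}$. For $l=2$ this was just shown. Otherwise we may assume $l-r\ge2$, by transposing. A tensor of order $r$ and unit Frobenius norm is a combination of products of unit vectors, with total absolute weight at most $N^{(r-1)/2}$. One of order $l-r$ is a combination of products of $l-r-2$ basis vectors with a matrix of unit Frobenius norm, with total weight at most $N^{(l-r-2)/2}$. The analogue of (2) gives the claim, and the bound on $A\circ_rB$ follows by counting powers of $N$.

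(b) Take a piece of a block, with at least two vertices, and collapse its complement to one vertex $\infty$. The resulting graph has no cut vertex. By the $st$-numbering theorem (Lempel, Even and Cederbaum, 1967), its vertices can be ordered with $\infty$ last, so that every vertex but the first and last has an earlier and a later neighbor. Add the vertices of the piece in this order and apply (a) at each step. A whole block is either one vertex or the inner product of a vertex with the complementary piece, so it is bounded too.

If $\|\mathcal T\|\le L$, fix the indices of the $E-V+1$ edges outside a spanning tree. What remains has spectral norm at most $L^V$, and $[G]$ is an average of such tensors.

(c) By Wick's formula,
$$\mathbb E\|g\|^{k(d-2)}\cdot m_k=\mathbb EF_k(g)=\sum_G[G], \tag{3}$$
where $G$ runs over the pairings of the legs of $C_k$. These networks are blocks, so $|m_k|\le C$. By (2), $\|\nabla_v\operatorname{tr}h(M)\|^2\le CN\operatorname{tr}h'(M)^2$. Now use the Poincaré inequality on the sphere, $\operatorname{Var}f\le(N-1)^{-1}\mathbb E\|\nabla f\|^2$. ∎

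In particular $\delta\le C$, so $O(\delta^2)$ terms are $O(\delta)$.

### 4.2 From variances to symmetrized networks

**Lemma 11.** *Each of the following quantities is $O(\delta)$:*

*(a) $|\tau^i\mathcal T|$, for $i\ge1$;*

*(b) $|\tau^i\operatorname{Sym}[C_j]|$, for $j\le k_d$, whenever this tensor has order at least $3$;*

*(c) $|\operatorname{Sym}[D_a]|$ for $2\le a\le d-2$, and $|[D_{d-1}]-\theta I|$.*

*Proof.* For a symmetric tensor $A$ of order $n$, the component of $A\cdot g^n$ in the Wiener chaos of degree $n-2i$ has kernel proportional to $\tau^iA$. Orthogonality of the chaoses gives
$$N\operatorname{Var}(A\cdot g^n)=\sum_{2i<n}\frac{(n!)^2}{4^i(i!)^2(n-2i)!}\,|\tau^iA|^2 .$$
For even $n$, let $J_n=\operatorname{Sym}(I^{\otimes n/2})$. Take $n=j(d-2)$ and $A=\operatorname{Sym}[C_j]-m_jJ_n$. If $n$ is odd, then $m_j=0$ and the second term is omitted. We have
$$A\cdot g^n=\|g\|^n\big(F_j(g/\|g\|)-m_j\big).$$
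This has mean zero and variance $O(\varepsilon^2/N)$, so $|\tau^iA|\le C\varepsilon$ for all $i$.

Now $\tau J_n=\frac{N+n-2}{N(n-1)}J_{n-2}$, and $|J_{2p}|^2\le N^{1-p}$ for $p\ge1$. This proves (b). It also shows that $\tau^i\operatorname{Sym}[C_j]$ is within $O(\delta)$ of a multiple of $I$ when its order is $2$. Since $[C_1]=\tau\mathcal T$ and $|m_1|\le\delta$, we obtain (a).

The tensor $\tau^{a-2}\operatorname{Sym}[C_2]$ is the average of $\operatorname{Sym}[G]$ over all ways of joining $a-2$ pairs of legs of $C_2$. The choices without loops give $D_a$, and they form a positive fraction of all choices. In any other choice, the vertex with the most loops is $O(\delta)$ by (a). The other vertex keeps a free leg because $a\le d-1$, so the term is $O(\delta)$ by Lemma 10(a). This gives (c), since $[D_{d-1}]$ is symmetric and its nearest multiple of $I$ is $\theta I$. ∎

### 4.3 Removing the symmetrization

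**Lemma 12.** *If $d\ge4$, then $|[D_r]|^2=O(\delta)$ for $2\le r\le d-2$. If $d=3$, then $|[C_4]|^2=O(\delta)$.*

#### 4.3.1 The case $d\ge4$

Consider the triples of integers $0\le a,b,c\le d-1$ with $a+b+c=d$. Let $X(a,b,c)$ be the value of the closed network on four vertices whose three perfect matchings have edge multiplicities $a$, $b$ and $c$. The function $X$ is symmetric, and $X(0,r,d-r)=|[D_r]|^2\ge0$. Put
$$Y(a,b,c)=\frac{X(a,b,c)}{(a!\,b!\,c!)^2},\qquad S_a=\sum_{b,c}Y(a,b,c).$$

*The second trace.* The quantity $|\operatorname{Sym}[D_a]|^2$ is an average over bijections between the legs of two copies of $D_a$. The probability of obtaining $X(a,b,c)$ is proportional to $\binom{d-a}b^2$. So this quantity is a constant multiple of $S_a$, and Lemma 11(c) gives
$$S_a=O(\delta),\qquad 2\le a\le d-2. \tag{4}$$

*The third trace.* The tensor $\tau^{d-3}\operatorname{Sym}[C_3]$ has order $d$. By Lemma 11(b), its inner product with $\mathcal T$ is $O(\delta)$. This inner product is an average of blocks, obtained by joining $d-3$ pairs of legs of $C_3$ and attaching the other legs to a fourth vertex.

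A block with a loop at a vertex $u$ has value $(\tau^i\mathcal T,[G-u])=O(\delta)$. In a block without loops, the sides of the triangle have multiplicities $a,b,c\ge1$, and the value is $X(a,b,c)$. The number of choices giving these multiplicities is
$$\frac{((d-2)!)^3}{(a-1)!\,(b-1)!\,(c-1)!\;a!\,b!\,c!}=((d-2)!)^3\,\frac{abc}{(a!\,b!\,c!)^2}.$$
Therefore
$$\sum_{a,b,c}abc\,Y(a,b,c)=O(\delta). \tag{5}$$

*Combining the two.* Define
$$\psi(a)=\frac{a(d-a)(d-2a)}6-\frac{(d-1)(d-2)(d-3a)}{6(d-3)} .$$
When $a+b+c=d$, the second terms of $\psi(a)$, $\psi(b)$ and $\psi(c)$ sum to zero, and Newton's identities give
$$abc=\psi(a)+\psi(b)+\psi(c).$$
By symmetry of $Y$, the sum in (5) equals $3\sum_a\psi(a)S_a$.

We have $\psi(1)=0$ and $\psi(d-1)=-\psi(0)\ne0$. So (4) and (5) imply $S_0-S_{d-1}=O(\delta)$. But $S_{d-1}=2Y(0,1,d-1)$, and hence
$$S_0-S_{d-1}=\sum_{r=2}^{d-2}Y(0,r,d-r).$$
Every term on the right is nonnegative, so each is $O(\delta)$.

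#### 4.3.2 The case $d=3$

The tensor $[C_3]$ is symmetric, so $|[C_3]|=O(\delta)$ by Lemma 11(b). Any block containing a triangle with three outgoing edges and connected complement is therefore $O(\delta)$.

Up to isomorphism, there are two ways to match the legs of two copies of $C_4$. A matching that respects the cyclic order up to reflection gives the cube, with value $Q=|[C_4]|^2$. The other two thirds of the matchings give the Wagner graph, whose value we call $Q'$. Thus
$$\tfrac13(Q+2Q')=|\operatorname{Sym}[C_4]|^2=O(\delta). \tag{6}$$

Let $P$ be the path with three vertices $p,r,q$, in this order. It has five legs, and $(\operatorname{Sym}[C_5],[P])=O(\delta)$ by Lemmas 10 and 11(b). Label the pentagon $1,\dots,5$ so that $r$ is attached to $5$. The ends $p,q$ are then attached according to one of three equally likely pairings:
$$\{12\}\{34\},\qquad\{14\}\{23\},\qquad\{13\}\{24\}.$$
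The first two give blocks containing a triangle with connected complement, so they contribute $O(\delta)$.

The third consists of the squares $(1,2,3,p)$ and $(4,5,r,q)$, with the vertices $1,2,3,p$ matched to $5,q,4,r$. This matching does not respect the cyclic order, so the network is the Wagner graph. Hence $Q'=O(\delta)$, and (6) gives $Q=O(\delta)$. ∎

### 4.4 Evaluation of closed networks

The following combinatorial fact is proved in Appendix A.

**Lemma 13.** *Every closed network $G\ne D_d$ contains one of the following configurations.*

*(L) A vertex $u$ with a loop, such that $G-u$ is connected or empty.*

*(M) A copy of $D_{d-1}$ whose complement is nonempty and connected.*

*(S) A set $U$ such that $G-U$ is connected and can be partitioned into two pieces $G_1,G_2$. If $d\ge4$, $U$ is a loopless vertex with at least two edges to each piece. If $d=3$, $U$ consists of two adjacent vertices, each with one edge to each piece.*

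**Proposition 14.** *For each closed network $G$ with $V$ vertices there is $c(G)\in\{0,1\}$, depending only on $G$ and equal to zero when $V$ is odd, such that*
$$[G]=c(G)\,\theta^{V/2}+O(\delta^{1/4}).$$
*This holds for blocks under (1), and for all closed networks if $\|\mathcal T\|\le L$.*

*Proof.* We use induction on $V$. All pieces below are bounded by Lemma 10(b). Set $c(D_d)=1$. For any other $G$, fix a configuration given by Lemma 13.

In case (L), $[G]=O(\delta)$ by Lemma 11(a), and we set $c(G)=0$.

In case (M), let $G'$ be obtained by replacing the copy of $D_{d-1}$ with an edge. It is a block if $G$ is. Lemma 11(c) and Cauchy–Schwarz give $[G]=\theta[G']+O(\delta)$. We set $c(G)=c(G')$.

In case (S), suppose $U$ has $k$ legs, of which $r$ go to $G_1$. Unfold $[U]$ and $[G-U]$ as $N^r\times N^{k-r}$ matrices $A$ and $B$, and write $\|\cdot\|_p$ for Schatten norms. If $d\ge4$, then $\|A\|_4^4=N^{2k-3}|[D_r]|^2$. If $d=3$, then $A=\sum_iM(e_i)\otimes M(e_i)$, and $\|A\|_4^4=N^5|[C_4]|^2$ with $k=4$. In both cases Lemma 12 gives
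$$\|A\|_4\le C\delta^{1/4}N^{(2k-3)/4}.$$

We have $\|B\|_2\le CN^{(k-1)/2}$. If $s\ge1$ edges join $G_1$ to $G_2$, then $B$ is $N^{1-s}$ times a product of unfoldings of $[G_1]$ and $[G_2]$. Therefore
$$\|B\|_1\le CN^{1-s}N^{(r+s-1)/2}N^{(k-r+s-1)/2}=CN^{k/2}.$$
Hölder's inequality now yields
$$|[G]|\le N^{1-k}\|A\|_4\|B\|_{4/3}\le N^{1-k}\|A\|_4\|B\|_1^{1/2}\|B\|_2^{1/2}\le C\delta^{1/4},$$
and we set $c(G)=0$. ∎

### 4.5 Isospectral tensors have small variances

**Lemma 15.** *If $\mathcal T$ is isospectral and satisfies (1), then $\operatorname{Var}(\operatorname{tr}M^j)=o(N)$ for every $j$.*

*Proof.* Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For $K\ge1$, write $s^j=f(s)+h(s)$ with $f(s)=s^j\chi(s/K)$. Then $|h'(s)|\le C|s|^j/K$, so Lemma 10(c) gives $\operatorname{Var}\operatorname{tr}h(M)\le CN/K^2$.

Along a great circle of unit speed, (2) bounds $\|M'\|_{\sf F}$ and $\|M''\|_{\sf F}$ by $C\sqrt N$. The function $\varphi=N^{-1}\operatorname{tr}f(M)$ thus satisfies
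$$|\varphi''|\le\|f''\|_\infty N^{-1}\|M'\|_{\sf F}^2+\|f'\|_\infty N^{-1/2}\|M''\|_{\sf F}\le C_K.$$
By isospectrality, $\varphi$ converges to a constant uniformly on the sphere. Taylor's formula then shows that $\varphi'\to0$ uniformly. The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}f(M)=o(N)$. Let $K\to\infty$. ∎

### 4.6 Conclusion

*Proof of Theorem 3.* By (3) and Proposition 14,
$$m_k=c_k\theta^{k/2}+O(\delta^{1/4}), \tag{7}$$
where $c_k$ depends only on $d$ and $k$, and vanishes for odd $k$.

To identify $c_k$, apply (7) to a typical realization of the Gaussian tensor. There $\theta\to1/d!$ and $m_k\to\int s^k\rho(ds)$, while $\delta\to0$ by Lemma 15. Hence $c_{2p}=\mathrm{Cat}_p\,((d-2)!)^p$, where $\mathrm{Cat}_p$ is the Catalan number. For every tensor satisfying (1), it follows that
$$m_{2p}=\mathrm{Cat}_p\,m_2^p+O(\delta^{1/4}),\qquad m_{2p+1}=O(\delta^{1/4}). \tag{8}$$

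If $d$ is odd, then $m_1=0$ and $\delta=\varepsilon$. If $d$ is even, apply (8) to $\mathcal T-(d-1)m_1J_d$, whose contractions are
$$\widetilde M=M-m_1I-(d-2)m_1vv^{\sf T}.$$
The last term has rank one, so
$$|\operatorname{tr}\widetilde M^k-\operatorname{tr}(M-m_1I)^k|\le C(1+\|M\|)^{k-1}.$$
The right side is $O(N^{1/4})$ in $L^2$, because $\mathbb E\|M\|^{8k}\le Nm_{8k}\le CN$. The new tensor therefore has $\tilde\delta\le C\varepsilon$. Its moments equal the central moments associated with $(m_k)$, up to $O(N^{-3/4})$.

In both cases $|m_k-m_k^{\rm sc}|\le C\varepsilon^{1/4}$. Taking eighth powers proves the theorem. ∎

*Proof of Theorem 2.* Pass to a subsequence along which $m_1$ and $m_2$ converge. By Lemma 15 and Theorem 3, all moments of the mean spectral measure converge to those of a semicircle law, centered if $d$ is odd. The mean spectral measure also converges to $\nu$, so $\nu$ is that law. Conversely, every such law arises by rescaling the Gaussian tensor and, for even $d$, adding a multiple of $J_d$. ∎

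*Proof of Corollary 4.* The hypothesis for $j=2$ implies (1). On each great circle, $F_j$ is a trigonometric polynomial of bounded degree. By Bernstein's inequality, its derivative tends to zero uniformly for $j\le k_d$. The Poincaré inequality gives $\varepsilon\to0$. Theorem 3 then identifies the limits of all $m_k$, and $\operatorname{Var}F_k=O(1/N)$ by Lemma 10(c). ∎

*Proof of Theorem 6.* Under (a) we have $\delta\to0$, and $\theta\to1/d!$ by (7). Proposition 14 gives (b).

Conversely, put $n=j(d-2)$. Independence of $\|g\|$ and $g/\|g\|$ gives
$$\mathbb E\|g\|^{2n}\cdot N\operatorname{Var}F_j(v)=N\operatorname{Var}F_j(g)-m_j^2\,N\operatorname{Var}\|g\|^n .$$
By Wick's formula, $N\operatorname{Var}F_j(g)$ is a fixed sum of values of closed networks. Also, $m_j$ is given by (3), and $N\operatorname{Var}\|g\|^n$ is bounded. Under (b), the right side thus differs by $o(1)$ from its value for the Gaussian tensor, which tends to zero by Lemma 15. This proves (a). The last assertion of the theorem is Lemma 15. ∎

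## Appendix A: Proof of Lemma 13

**The case $d\ge4$.** Suppose that neither (L) nor (S) occurs. Let $u$ be a vertex that is not a cut vertex, so that $u$ has no loop. Give each vertex of $G-u$ a weight equal to its number of edges to $u$, and fix a spanning tree of $G-u$. Since (S) fails, every edge of the tree has a side of weight at most $1$. Orient each edge toward its other side, and let $u'$ be a sink. Every branch of the tree at $u'$ has weight at most $1$.

Each component of $G-\{u,u'\}$ is a union of branches. If one had weight at least $2$, we could add its branches one at a time to obtain a connected union of weight exactly $2$. The rest of $G-u$ would be connected through $u'$ and have weight $d-2\ge2$, which is (S). So each component has at most one edge to $u$.

Each component also has an edge to $u'$, because $G-u$ is connected. Comparing the degrees of $u$ and $u'$ shows that each has exactly one edge to each of them. In particular, $u$ and $u'$ are joined by $d$ edge-disjoint paths.

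Since $G\ne D_d$, such components exist. Choose a smallest one $H$ over all choices of $u$. The graph $G-H$ is connected, so a vertex $w\in H$ farthest from $G-H$ is not a cut vertex of $G$. Its partner $w'$ lies in $H$, because only two edges leave $H$. One component of $G-\{w,w'\}$ contains $G-H$, and any other would be smaller than $H$. There is thus only one component, and $w,w'$ form (M).

**The case $d=3$.** First let $G\ne D_3$ be $3$-edge-connected. It is then simple and $3$-connected. For any edge $uw$, Menger's theorem gives two further internally disjoint paths from $u$ to $w$. Grow their interiors into a partition of the connected graph $G-\{u,w\}$ into two connected sets. This gives (S) at every edge.

Otherwise, choose a smallest nonempty proper vertex set $H$ with connected complement and at most two outgoing edges. By minimality, $H$ is connected. If all outgoing edges start at one vertex $z$, minimality forces $H=\{z\}$. Then $z$ has a loop, which is (L).

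In the remaining case, two edges leave $H$ from distinct vertices. Join them into one edge $f$, obtaining a closed network $\widehat H$. This network is $3$-edge-connected. Indeed, a minimal cut of size at most two would have a side not containing both ends of $f$, and that side would contradict the minimality of $H$.

If $\widehat H=D_3$, then $H$ is a configuration (M). Otherwise $\widehat H$ has at least six edges, so one of them is disjoint from $f$. Take (S) in $\widehat H$ at that edge, and add $G-H$ to a part containing an end of $f$. This gives (S) in $G$. ∎

## References

- B. Au and J. Garza-Vargas. Spectral asymptotics for contracted tensor ensembles. arXiv:2110.01652, 2021.
- A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
- F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
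- R. Bonnin. Universality of the Wigner–Gurau limit for random tensors. arXiv:2404.14144, 2024.
- R. Bonnin and A. Imbert. Spectral aspects of random heavy-tailed tensors. arXiv:2607.24695, 2026.
- F. R. K. Chung, R. L. Graham and R. M. Wilson. Quasi-random graphs. *Combinatorica* 9, 1989.
- J. H. de M. Goulart, R. Couillet and P. Comon. A random matrix perspective on random tensors. arXiv:2108.00774, 2021.
- R. Gurau. On the generalization of the Wigner semicircle law to real symmetric tensors. arXiv:2004.02660, 2020.
- A. Jagannath, P. Lopatto and L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30, 2020.
- A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, Gordon and Breach, 1967.
- J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2012.
- S. S. Mukherjee and H. Talukdar. Spectra of contractions of the Gaussian Orthogonal Tensor Ensemble. arXiv:2505.10555, 2025.
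- D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 2005.
- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 2021.
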